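# Coupled Log-Ratio Penalties for Concept Drift: Hidden Convexity or NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L_1$ penalty on log-probability ratios shrinks a word distribution sparsely towards a fixed background. The penalized likelihood is not concave, yet it has a single local maximum. We ask when this remains true if the penalty couples several unknown distributions along a weighted graph, and we give a complete answer. If the graph satisfies a cut condition that can be tested in polynomial time, a convex relaxation is exact and every stationary point is a global maximum. On every other fixed graph, the problem is NP-hard and can have exponentially many local maxima. Coupling consecutive days is always easy, whereas estimating a common background for three days is hard. For the temporal coupling, exactness of the relaxation also yields a word-by-word risk bound. With weights that grow as the cube root of the word counts, the estimator attains the minimax Hellinger risk up to a universal constant.

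## 1 Introduction

One day of a document stream rarely contains enough text to estimate that day's word distribution. Zhao, Lebanon and Zhao (2009) address this by maximizing

$$\sum_{w\in V} c_w\log\theta_w-\sum_{w\in V}\lambda_w\,|\log\theta_w-\log q_w| \tag{1}$$

over distributions $\theta$ on a vocabulary $V$. Here $c_w$ are kernel-weighted counts and $q$ is a background distribution fixed in advance. Problem (1) is not a convex program in either of its natural coordinate systems. In $\theta$ the objective is not concave, and in $\log\theta$ the simplex is not convex. Zhao et al. show that it nevertheless has a unique local maximum, which is easy to compute.

Their argument depends on $q$ being known. We might prefer to shrink each day towards its neighbors, to estimate $q$ together with the days, or to shrink along a topic hierarchy. Each choice places the penalty on the edges of a graph, with one normalization constraint per vertex. On which graphs does the good behavior of (1) survive?

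The answer is a dichotomy. Call a set of vertices *cohesive* if no nonempty part of it is cheaper to cut out of the graph than the whole. Call the graph *tame* if every cohesive set of unknown distributions sends at least half of its boundary weight to a single vertex.

- On a tame graph, for all data, the constraints $\sum_w\theta_w=1$ can be relaxed to inequalities without loss. The result is a convex program, and every stationary point of the original problem is a global maximum (Proposition 2).
- On any other graph there are data for which the relaxation fails and the number of local maxima is exponential in $|V|$. Maximization is NP-hard on that one graph (Propositions 4 and 5).

Among connected unweighted graphs of unknown distributions, only paths and cycles are tame. These are the graphs of linear and periodic time.

Section 2 defines the problem, and Sections 3 and 4 prove the two sides of the dichotomy. In Section 5 we apply the positive side to an issue that Zhao et al. leave open: frequent and rare words need different amounts of temporal smoothing. The coupled estimator supplies this at the minimax rate, with no logarithmic factors and no lower bound on the word probabilities. Section 6 compares the results with earlier work.

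## 2 The Coupled Likelihood and its Relaxation

A *coupling graph* is a finite connected graph on a set $I$ of contexts, such as days or topics, together with a set $R\subsetneq I$ of *references*, possibly empty. Edges have weights $\omega_{ij}>0$, and $\omega_{ij}=0$ for non-edges. Contexts outside $R$ are *free*. For disjoint sets let $\omega(A,B)$ be the total weight between them, and let $d(A)=\omega(A,I\setminus A)$. The cut function $d$ satisfies

$$d(A)+d(B)\ge d(A\cup B)+d(A\cap B),\qquad d(A)+d(B)\ge d(A\setminus B)+d(B\setminus A). \tag{2}$$

The total variation of $x\in\mathbb R^I$ can be written through its level sets as

$$\mathrm{TV}(x)=\sum_{\{i,j\}}\omega_{ij}|x_i-x_j|=\int_{-\infty}^{\infty} d(\{i:x_i>s\})\,ds. \tag{3}$$

An *instance* consists of a finite vocabulary $V$, weights $\lambda_w>0$, counts $c_{iw}\ge0$ at the free contexts, and strictly positive distributions $q_i$ at the references. When $R=\emptyset$ we require each word to have a positive count somewhere. The penalized likelihood is

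$$\ell(\theta)=\sum_{w\in V}\ell_w(\theta),\qquad \ell_w(\theta)=\sum_{i\notin R}c_{iw}\log\theta_{iw}-\lambda_w\,\mathrm{TV}(\log\theta_{\cdot w}). \tag{4}$$

We maximize it over the set $\Theta$ of positive arrays in which $\theta_i=q_i$ for $i\in R$ and every context has *mass* $\sum_w\theta_{iw}=1$. Problem (1) is the case of one edge joining a free context to a reference.

The *relaxation* maximizes $\ell$ over the larger set $\Theta^-$ in which the masses are at most 1. In the coordinates $\log\theta$, the set $\Theta^-$ is convex and $\ell$ is concave.

Both maxima are attained. Every term of (4) is non-positive on $\Theta^-$, so $\ell(\theta)\ge-a$ implies

$$c_{iw}|\log\theta_{iw}|\le a,\qquad \lambda_w\omega_{ij}|\log\theta_{iw}-\log\theta_{jw}|\le a. \tag{5}$$

By connectivity these inequalities bound $\log\theta$, so the superlevel sets of $\ell$ are compact.

A point of $\Theta$ is *stationary* if the one-sided derivative of $\ell$ is non-positive in every direction tangent to $\Theta$. Local maxima are stationary. In statements about running time, all numbers are rational and written in binary.

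**Definition 1.** *A nonempty set $U\ne I$ of free contexts is **cohesive** if $d(S)\ge d(U)$ for every nonempty $S\subseteq U$. A context $b\notin U$ is a **leader** of $U$ if $2\omega(b,U)\ge d(U)$. The coupling graph is **tame** if every cohesive set has a leader.*

We will twice use the function $\phi(x)=x\log x-x+1$, $x\geq 0$, which satisfies

$$0\le\phi(x)=\sup_{z\in\mathbb R}\{xz-(e^z-1)\}\le(x-1)^2. \tag{6}$$

## 3 Hidden Convexity on Tame Graphs

### 3.1 Restoring the Missing Mass

Raising probabilities never lowers the likelihood term of (4). The relaxation is therefore exact if missing mass can always be restored without raising the penalty. The first lemma gives two moves that do not raise it.

**Lemma 1.** *Let $U$ be cohesive and $x\in\mathbb R^I$. Neither of the following operations increases $\mathrm{TV}(x)$.*

*(a) For a fixed $u\in U$, replace $x_i$ by $x_u$ for all $i\in U$.*

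*(b) For a leader $b$ of $U$ and a number $s_0\le x_b$, replace $x_i$ by $\max(x_i,s_0)$ for all $i\in U$.*

*Proof.* If $A$ meets $U$, then (2) and cohesion give

$$d(A\cup U)\le d(A)+d(U)-d(A\cap U)\le d(A). \tag{7}$$

Applying this to the complement of $A$ gives $d(A\setminus U)\le d(A)$ whenever $U\not\subseteq A$. Operation (a) turns a level set $A$ into $A\cup U$ if $u\in A$, and into $A\setminus U$ otherwise. Part (a) follows from (3).

Operation (b) leaves the level sets with $s\ge s_0$ unchanged. A level set $A$ with $s<s_0$ contains $b$ and becomes $A\cup U$. If $A$ meets $U$, we use (7). Otherwise $d(A\cup U)=d(A)+d(U)-2\omega(A,U)\le d(A)$, because $b\in A$ is a leader. $\square$

A leader may itself lack mass. The next lemma lets us find one that does not.

**Lemma 2.** *In a tame graph, every nonempty set $W\neq I$ of free contexts contains a cohesive set with a leader outside $W$.*

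*Proof.* We use induction on $|W|$. Among the nonempty subsets of $W$ that minimize $d$, let $X$ be maximal under inclusion. If $X=W$, then $W$ is cohesive and we are done. Otherwise, by induction, $W\setminus X$ contains a cohesive set $U$ with a leader $b\notin W\setminus X$. If $b\in X$, then

$$d(X\cup U)=d(X)+d(U)-2\omega(X,U)\le d(X),$$

which contradicts the maximality of $X$. Hence $b\notin W$. $\square$

**Proposition 1.** *On a tame graph, for every $\theta\in\Theta^-$ there is $\tilde\theta\in\Theta$ with $\tilde\theta\ge\theta$ entrywise and $\ell(\tilde\theta)\ge\ell(\theta)$.*

*Proof.* If no context has mass 1, then $R=\emptyset$, and we multiply $\theta$ by the constant that makes the largest mass 1. This leaves the penalty unchanged.

Let $W\ne I$ be the set of contexts with mass below 1. If it is nonempty, take $U\subseteq W$ and its leader $b\notin W$ from Lemma 2. For $\tau\in[0,1]$ consider the update

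$$\theta_{iw}\leftarrow\max(\theta_{iw},\,\tau\theta_{bw}),\qquad i\in U,\ w\in V. \tag{8}$$

The largest mass in $U$ is continuous in $\tau$. It is below 1 at $\tau=0$ and at least 1 at $\tau=1$. Choose $\tau>0$ at which it equals 1. By Lemma 1(b), applied to each $\log\theta_{\cdot w}$, the penalty does not increase, and the likelihood term does not decrease. The set $W$ has become smaller, so fewer than $|I|$ updates reach $\Theta$. $\square$

The construction is efficient. The sets in Lemma 2 are found by minimum cut computations, and $\tau$ solves a piecewise linear equation.

### 3.2 Optimization Problem

**Proposition 2.** *For every instance on a tame graph:*

*(a) $\max_\Theta\ell=\max_{\Theta^-}\ell$.*

*(b) Every stationary point in $\Theta$ is a global maximizer.*

*(c) The maximum can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

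*Proof.* Part (a) follows from Proposition 1.

For (b), let $\hat\theta$ be a maximizer and let $\theta\in\Theta$ have $\Delta=\ell(\hat\theta)-\ell(\theta)>0$. For $0<s<1$ put $\theta^{(s)}_{iw}=\theta_{iw}^{1-s}\hat\theta_{iw}^{s}$. Convexity of the relaxation gives $\theta^{(s)}\in\Theta^-$ and $\ell(\theta^{(s)})\ge\ell(\theta)+s\Delta$.

Let $\tilde\theta^{(s)}\in\Theta$ be given by Proposition 1. Since $\tilde\theta^{(s)}\ge\theta^{(s)}$, the $L_1$ distance between these two arrays is the missing mass $\sum_{i,w}(\theta_{iw}-\theta^{(s)}_{iw})=O(s)$. Thus $(\tilde\theta^{(s)}-\theta)/s$ is bounded, and it converges to a tangent vector $e$ along some sequence $s\to0$. As $\ell$ is locally Lipschitz, along this sequence

$$\ell(\theta+se)=\ell(\tilde\theta^{(s)})+o(s)\ge\ell(\theta)+s\Delta+o(s).$$

So $\theta$ is not stationary.

For (c), apply (5) with $-a$ a lower bound on $\ell$ at the point whose free distributions are uniform. This confines the relaxed problem to a box in $\log\theta$ of polynomial encoding length. After enlarging the box, the feasible set contains a known unit ball. The ellipsoid method maximizes an efficiently computable concave function to within $\varepsilon$ in polynomial time over any convex body with known inner and outer balls and an efficient approximate membership test (Grötschel et al., 1988). $\square$

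### 3.3 Examples and Recognition

**Corollary 1.**

*(a) Paths and cycles are tame, for all edge weights and all sets of references.*

*(b) If all edge weights are equal and $R=\emptyset$, no other graph is tame. In particular, the star that joins $T\ge3$ days to an unknown background is not tame.*

*(c) Join $T\ge3$ free days in a path with unit weights, and join each day to one fixed background with weight $\rho>0$. This graph is tame if and only if $\rho\ge2$.*

*(d) A tree rooted at a reference is tame if, at each free context, the edge to the parent weighs at least as much as the edges to the children together.*

*Proof.* A cohesive set is connected, since otherwise one of its components has a smaller cut. In (a) it therefore has at most two boundary edges, and the heavier one ends at a leader. In (b), a vertex of degree at least 3 is a cohesive singleton with no leader.

In (c), an interior day has cut $2+\rho$, so it has a leader only if $\rho\ge2$. If $\rho\ge2$, any set $U$ of days sends weight $\rho|U|$ to the background and at most $2|U|$ elsewhere.

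In (d), sum the assumed inequalities over a cohesive set. The internal edges cancel, which shows that the parent of its top vertex is a leader. $\square$

Checking single contexts is not enough in general. Join two free contexts by an edge of weight 2, and give each of them two unit edges, to four distinct references in all. Each free context leads the other, but the pair is cohesive and has no leader.

**Proposition 3.** *Tameness can be decided in polynomial time.*

*Proof.* It suffices to produce a polynomial list that contains all cohesive sets. Cohesion of a listed set is tested by one minimum cut computation, and leaders by inspection.

Given a nonempty set $W\ne I$ of free contexts, list $W$. If $|W|\ge2$, also list all minimizers of $d$ among the nonempty proper subsets of $W$. Then choose an inclusion-minimal minimizer $X$, and recurse on $X$ and on $W\setminus X$. There are fewer than $2|W|$ calls.

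A minimizer that omits $j\in W$ is a minimum cut of the graph in which $(I\setminus W)\cup\{j\}$ is contracted to a vertex. A connected graph on $p$ vertices has at most $\binom p2$ minimum cuts, and they can be listed in polynomial time (Nagamochi and Ibaraki, 2008). So each call takes polynomial time.

Suppose that a cohesive $U\subseteq W$ is not listed in the call on $W$. Then $d(U)>d(X)$, so $X\not\subseteq U$. If $U$ met both $X$ and $W\setminus X$, we would have $d(U\setminus X)\ge d(U)$ and $d(X\setminus U)>d(X)$, contrary to (2). Thus $U$ lies in one of the two parts and is listed eventually. We start from $W=I\setminus R$, or from every $W=I\setminus\{i\}$ if $R=\emptyset$. $\square$

## 4 Hardness on All Other Graphs

### 4.1 Reduction to a Separable Problem

In Sections 4.1 and 4.2 we fix a graph that is not tame, a cohesive set $U$ with no leader, and a context $u\in U$. Let $B$ be the set of neighbors of $U$ outside $U$, and put

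$$k=|B|,\qquad D=d(U),\qquad\gamma_b=D-2\omega(b,U)\quad(b\in B).$$

Since there is no leader, $0<\gamma_b<D$ and $k\ge3$.

Our instances take the following form. Each word $w$ has an *owner* $b(w)\in B$, a *base* $L_w>0$ and an *increment* $h_w>0$. The increments of each owner's words add up to the same number $\delta$. With $M=\delta+\sum_wL_w$, define the distributions

$$p_{bw}=\frac{L_w+h_w1_{\{b(w)=b\}}}{M},\qquad b\in B.$$

Let $p_i$ be uniform at the remaining contexts outside $U$. We take $\lambda_w=1$, $q_i=p_i$ at the references, and zero counts on $U$. At the other free contexts we take $c_{iw}=Kp_{iw}$, with $K$ large enough that $c_{iw}>d(i)$.

Write $\theta_{uw}=(L_w+y_w)/M$. As $\theta$ ranges over $\Theta$, the vector $y$ ranges over

$$Y=\Big\{y:\ y_w>-L_w\text{ for all }w,\ \sum_wy_w=\delta\Big\}.$$

Let $\Gamma(y)=\sum_wg_w(y_w)$, where $g_w$ is the continuous function with $g_w(0)=0$ and

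$$g_w'(y)=\frac1{L_w+y}\times\begin{cases}-D&y<0\\ \gamma_{b(w)}&0<y<h_w\\ D&y>h_w.\end{cases} \tag{9}$$

Finally, let $\ell_0$ be the value of $\ell$ at the point of $\Theta^-$ that equals $L/M$ on $U$ and $p_i$ elsewhere.

**Lemma 3.** *Let $\eta=\sum_{i\notin U\cup R}\sum_wd(i)^2/(Kp_{iw})$. For every $y\in Y$,*

$$\ell_0-\Gamma(y)\le\max\{\ell(\theta):\theta\in\Theta,\ \theta_u=(L+y)/M\}\le\ell_0-\Gamma(y)+\eta.$$

*Proof.* Let $\theta^y$ equal $(L+y)/M$ on $U$ and $p_i$ elsewhere. The only terms of $-\ell(\theta^y)$ that depend on $y_w$ are

$$\sum_{b\in B}\omega(b,U)\,\Big|\log\frac{L_w+y_w}{Mp_{bw}}\Big|.$$

Their derivative is (9), so $\ell(\theta^y)=\ell_0-\Gamma(y)$. This proves the lower bound.

Now take any $\theta\in\Theta$ with the given $\theta_u$. Copying $\theta_u$ to all of $U$ does not decrease $\ell$, by Lemma 1(a). We then reach $\theta^y$ by resetting each free $i\notin U$ to $p_i$. Put $z_w=\log(\theta_{iw}/p_{iw})$, and note that $\sum_wc_{iw}(e^{z_w}-1)=0$. Resetting context $i$ therefore decreases $\ell$ by at most

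$$\sum_w\big\{c_{iw}z_w+d(i)|z_w|-c_{iw}(e^{z_w}-1)\big\}\le\sum_wc_{iw}\max_\pm\phi\Big(1\pm\frac{d(i)}{c_{iw}}\Big)\le\sum_w\frac{d(i)^2}{c_{iw}},$$

where we used (6). $\square$

The set $U$ would prefer to stay at the base values, but normalization forces it to place an additional mass $\delta$ somewhere. The cost $g_w$ is concave on $[0,h_w]$, so this placement is a combinatorial choice.

### 4.2 Local Maxima and NP-Hardness

**Proposition 4.** *Suppose that the graph is not tame. For every $m\ge1$ there is an instance with $km$ words and $\lambda_w=1$ that has at least $\binom{km}{m}\ge3^m$ local maxima with pairwise distinct values. In this instance $\max_\Theta\ell<\max_{\Theta^-}\ell$.*

*Proof.* Fix $0<\epsilon<\min_b\min(\gamma_b,D-\gamma_b)$. Give each owner $m$ words, with $h_w=\epsilon$ and $L_w\in(\gamma_{b(w)}-\epsilon,\gamma_{b(w)})$. Then

$$-\frac D{L_w}<1<\frac{\gamma_{b(w)}}{L_w},\qquad\frac{\gamma_{b(w)}}{L_w+\epsilon}<1<\frac D{L_w+\epsilon}.$$

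By (9), $g_w(y)-y$ has strict local minima at $0$ and at $\epsilon$. On $Y$ we have $\Gamma(y)=\delta+\sum_w(g_w(y_w)-y_w)$. So for every set $A$ of $m$ words, $y^A=\epsilon1_A$ is a strict local minimizer of $\Gamma$ on $Y$.

The numbers $g_w(\epsilon)=\gamma_{b(w)}\log(1+\epsilon/L_w)$ vary independently over open intervals. We may therefore choose the bases so that the values $\Gamma(y^A)$ are distinct. Also $\inf_Y\Gamma>0$, because every $g_w$ is non-negative and some $y_w$ is at least $\delta/|V|$.

Around each $y^A$ choose a closed ball $O_A\subset Y$ on which it is the unique minimizer. Take $K$ so large that $\eta$ is smaller than $\inf_Y\Gamma$, than all gaps between the values $\Gamma(y^A)$, and than all the numbers $\min_{\partial O_A}\Gamma-\Gamma(y^A)$.

By Lemma 3, a maximizer of $\ell$ over $\{\theta\in\Theta:y\in O_A\}$ has $y$ in the interior of $O_A$. It is thus a local maximizer in $\Theta$, and its value lies in $\ell_0-\Gamma(y^A)+[0,\eta]$. These intervals are disjoint. Lemma 3 also gives $\max_\Theta\ell<\ell_0\le\max_{\Theta^-}\ell$. $\square$

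**Proposition 5.** *Fix any graph with rational weights that is not tame. It is NP-hard to compute $\max_\Theta\ell$ on this graph to within an additive error of 1, even for integer counts and equal weights $\lambda_w$.*

*Proof.* We reduce from Partition, which is NP-hard (Karp, 1972). Given positive integers $s_1,\dots,s_m\le S$ with sum $2S$, it asks whether some of them add up to $S$.

Divide the numbers into three groups: the longest prefix with sum at most $S$, the next number, and the rest. Each group has sum at most $S$. Assign the groups to three different owners.

Let $\epsilon=\epsilon_0/S^3$ and $\delta=\epsilon S$, where $\epsilon_0\le1$ is a small positive rational that depends only on the graph. The number $s_w$ becomes an *item* word with $h_w=\epsilon s_w$ and $L_w=\gamma_{b(w)}-h_w/2$. Every owner $b$ whose increments fall short of $\delta$ also receives one *filler* word, with the missing increment and with base $\gamma_b/3$.

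Below, the constants $\kappa,C>0$ and those in $O(\cdot)$ depend only on the graph, provided $\epsilon_0$ is small enough. Write $\gamma=\gamma_{b(w)}$. For an item and $0<y<h_w$, (9) gives $g_w'(y)=1+(h_w/2-y)/\gamma+O(\delta^2)$. Hence

$$g_w(y)=y+\frac{y(h_w-y)}{2\gamma}+O(\delta^2y),\qquad 0\le y\le h_w. \tag{10}$$

For an item and $h_w<y<\delta$, we have $g'_w(y)\ge D/(\gamma+\delta)\ge1+\kappa$. For a filler, $g_w'\ge\gamma/(\gamma/3+\delta)\ge2$ on $(0,\delta)$.

Put $E_w=\{0,h_w\}$ for items and $E_w=\{0\}$ for fillers. Items have $h_w\ge\epsilon$, so after decreasing $\kappa$ these estimates give

$$g_w(y)\ge y+\kappa\epsilon\,\mathrm{dist}(y,E_w)-C\delta^2y,\qquad0\le y\le\delta. \tag{11}$$

If a partition exists, set $y_w=h_w$ on its items and $y_w=0$ elsewhere. Then (10) gives $\Gamma(y)\le\delta+C\delta^3$.

Suppose that no partition exists. Replacing $y$ by $\delta y^+/\sum_wy_w^+$ moves every coordinate towards 0, and so does not increase $\Gamma$. We may thus assume $0\le y_w\le\delta$. The nearest points of the sets $E_w$ add up to an integer multiple of $\epsilon$ other than $\delta$. Therefore $\sum_w\mathrm{dist}(y_w,E_w)\ge\epsilon$, and (11) gives $\Gamma(y)\ge\delta+\kappa\epsilon^2-C\delta^3$.

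Now $\delta^3=\epsilon_0\epsilon^2$. Choose $\epsilon_0\le\kappa/(4C)$, and choose $K$ so that $\eta\le\kappa\epsilon^2/4$. By Lemma 3,

$$\max_\Theta\ell\ge\ell_0-\delta-\kappa\epsilon^2/4\ \text{ if a partition exists},\qquad\max_\Theta\ell\le\ell_0-\delta-\kappa\epsilon^2/2\ \text{ otherwise}.$$

All numbers in the instance have polynomial length, and $\ell_0$ can be computed to polynomially many bits. Finally, multiply the counts and the $\lambda_w$ by a common integer of polynomial length, so that the counts are integers and the gap exceeds 3. $\square$

Propositions 2, 4 and 5 combine into the dichotomy.

**Corollary 2.** *For a coupling graph the following are equivalent: (i) it is tame; (ii) the relaxation is exact for all instances; (iii) all stationary points of all instances are global maximizers; (iv) all local maximizers of all instances are global. If the weights are rational and $\mathrm P\ne\mathrm{NP}$, these are also equivalent to (v): the maximum can be approximated to within 1 in polynomial time.*

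### 4.3 Small Vocabularies

Proposition 5 fixes the graph and lets the vocabulary and the counts grow. If the graph grows instead, hardness begins at three words and needs no large numbers.

**Proposition 6.** *With two words, $\ell$ is concave after a change of variables on every graph. With three words and the graph as input, maximizing $\ell$ is NP-hard, even with unit edge weights, zero counts, $\lambda_w=1$, and three references that do not depend on the input.*

*Proof.* For two words, put $x_i=\lambda_1\log\theta_{i1}-\lambda_2\log\theta_{i2}$, which ranges over $\mathbb R$. The two log-probabilities move in opposite directions, so the penalty equals $\mathrm{TV}(x)$. Their derivatives in $x_i$ are $1/(\lambda_1+\lambda_2\theta_{i1}/\theta_{i2})$ and $-1/(\lambda_2+\lambda_1\theta_{i2}/\theta_{i1})$. Both decrease in $x_i$, so $\ell$ is concave in $x$.

For three words, let $\chi$ be the least number of edges whose removal separates three given terminals from one another. It is NP-hard to approximate $\chi$ within some constant factor greater than 1 (Dahlhaus et al., 1994; Arora et al., 1998). Make the terminals references, with distributions proportional to $(1,\epsilon,\epsilon)$, $(\epsilon,1,\epsilon)$ and $(\epsilon,\epsilon,1)$. Copying them to the three parts of an optimal cut gives penalty $2\chi\log(1/\epsilon)$.

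Conversely, take any $\theta\in\Theta$ and $\epsilon<s<1/3$. The sets $A_w=\{i:\theta_{iw}>s\}$ cover $I$, and each contains exactly its own terminal. By the second inequality in (2), the overlap of two of these sets can be removed from one of them without increasing its cut. Doing this for each pair produces a partition, so $\sum_wd(A_w)\ge2\chi$. By (3), the penalty is at least $2\chi\log(1/(3\epsilon))$. For a small constant $\epsilon$, the two bounds are within the required factor. $\square$

## 5 Risk of the Temporal Estimator

We now let the graph be the path $1,\dots,T$ with unit weights and $R=\emptyset$. The data are independent vectors $c_t\sim\mathrm{Mult}(n_t,\theta_t)$, where $\theta$ now denotes the true, strictly positive drift. The sample sizes $n_t\ge0$ are arbitrary, with $n=\sum_tn_t\ge1$. For each word put

$$N_w=\sum_tn_t\theta_{tw},\qquad c_{+w}=\sum_tc_{tw},\qquad\nu_w=\mathrm{TV}(\log\theta_{\cdot w}).$$

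The estimator $\hat\theta$ is any stationary point of (4) on the observed vocabulary, with probability 0 for unobserved words. We measure its error by the total squared Hellinger distance

$$H(\hat\theta,\theta)=\sum_tn_t\sum_w\Big(\sqrt{\hat\theta_{tw}}-\sqrt{\theta_{tw}}\Big)^2.$$

In this section $C$ denotes universal constants.

### 5.1 Reduction to Single Words

With $\mu_{tw}=n_t\theta_{tw}$, define

$$Z_w(\lambda)=\sup_{f\in\mathbb R^T}\Big\{\sum_t\big[c_{tw}f_t-\mu_{tw}(e^{f_t}-1)\big]-\lambda\mathrm{TV}(f)\Big\}.$$

This quantity is non-negative and non-increasing in $\lambda$. Normalization ties the words of $\hat\theta$ together. Exactness of the relaxation lets us compare $\hat\theta$ with an unnormalized competitor, and this separates them.

**Lemma 4.** *For all data and all weights, including weights that depend on the data,*

$$H(\hat\theta,\theta)\le2\sum_w\min\big\{N_w+c_{+w},\ Z_w(\lambda_w)+\lambda_w\nu_w\big\}.$$

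*Proof.* Let $A$ be the set of words for which the second entry attains the minimum. For observed words define

$$\xi_{tw}=\sqrt{\theta_{tw}\hat\theta_{tw}}\quad(w\in A),\qquad\xi_{tw}=\hat\theta_{tw}/2\quad(w\notin A).$$

Since $\xi\le(\theta+\hat\theta)/2$, we have $\xi\in\Theta^-$. Put $\Delta_w=\ell_w(\hat\theta)-\ell_w(\xi)$ for observed words and $\Delta_w=0$ for the others. Corollary 1(a) and Proposition 2 give $\sum_w\Delta_w\ge0$.

With $a_w=\sum_tn_t\big(\theta_{tw}-(\theta_{tw}\hat\theta_{tw})^{1/2}\big)$, it follows that

$$H(\hat\theta,\theta)=2\sum_wa_w\le2\sum_w(a_w+\Delta_w).$$

For $w\notin A$, halving leaves the penalty unchanged, so $a_w+\Delta_w\le N_w+c_{+w}\log2$. For an unobserved $w\in A$, we have $a_w=N_w\le Z_w(\lambda_w)$, as is seen by letting a constant $f$ tend to $-\infty$.

For an observed $w\in A$, put $f_t=\frac12\log(\hat\theta_{tw}/\theta_{tw})$. Then $a_w=-\sum_t\mu_{tw}(e^{f_t}-1)$. Both $\mathrm{TV}(f)$ and $\mathrm{TV}(\log\xi_{\cdot w})$ are at most $\frac12\mathrm{TV}(\log\hat\theta_{\cdot w})+\frac12\nu_w$. Adding these two bounds gives

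$$\Delta_w\le\sum_tc_{tw}f_t-\lambda_w\mathrm{TV}(f)+\lambda_w\nu_w.$$

Hence $a_w+\Delta_w\le Z_w(\lambda_w)+\lambda_w\nu_w$. $\square$

**Lemma 5.** *For every fixed $\lambda\ge2$, $\ \mathbb EZ_w(\lambda)\le1+CN_w/\lambda^2$.*

*Proof.* We drop the index $w$. A convex function $\psi$ satisfies $\psi(j)\ge\psi(0)+j(\psi(1)-\psi(0))$ at all integers $j\ge0$. So replacing a Bernoulli variable by a Poisson variable of the same mean cannot decrease the expectation of $\psi$. Since $Z$ is convex in the counts, we may make this replacement one token at a time. Thus we assume $c_t=\Pi(s_t)-\Pi(s_{t-1})$, where $\Pi$ is a unit-rate Poisson process on $[0,N]$ and $s_t=\mu_1+\dots+\mu_t$.

For a dyadic subinterval $J$ of $[0,N]$, let $\Pi_J$ be its number of points. Call $J$ *bad* if, somewhere in $J$, $\Pi$ differs by more than $\lambda$ from its chord across $J$. Start from $[0,N]$ and bisect bad intervals until none remain. This ends almost surely, since an interval with at most two points is not bad.

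Let $\Lambda$ be the resulting piecewise linear interpolant of $\Pi$. Then $|\Pi-\Lambda|\le\lambda$, and $\Pi=\Lambda$ at $0$ and $N$. Summation by parts gives

$$\sum_tc_tf_t-\lambda\mathrm{TV}(f)\le\sum_tf_t\big(\Lambda(s_t)-\Lambda(s_{t-1})\big).$$

By (6) it follows that

$$Z\le\int_0^N\phi(\Lambda'(s))\,ds=\sum_{J\text{ final}}X_J,\qquad X_J=|J|\,\phi(\Pi_J/|J|). \tag{12}$$

For every fixed $J$, (6) gives $X_J\le(\Pi_J-|J|)^2/|J|$, and so $\mathbb EX_J\le1$. We claim also that

$$\mathbb EX_J^2\le C,\qquad\mathbb P(J\text{ is bad})\le C|J|^3/\lambda^6. \tag{13}$$

Suppose first that $|J|\ge1$. The first bound follows from the fourth central moment $|J|+3|J|^2$ of $\Pi_J$. If $J$ is bad, the centered process started at its left endpoint exceeds $\lambda/2$ in absolute value somewhere in $J$. The second bound then follows from Doob's inequality and the sixth central moment $|J|+25|J|^2+15|J|^3$.

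Suppose next that $|J|<1$. The first bound follows from $X_J\le\Pi_J^2+\Pi_J\log(1/|J|)+1$, together with $\mathbb E\Pi_J^4\le15$ and $\mathbb E\Pi_J^2\le2|J|$. A bad interval has $\Pi_J>\lambda\ge2$. The second bound follows from Markov's inequality and $\mathbb E[\Pi_J^6\,1_{\{\Pi_J\ge3\}}]\le|J|^3\sum_jj^6/j!$.

Every final interval other than $[0,N]$ has a bad parent. Put $x_j=2^{-j}N/\lambda^2$. Applying the Cauchy–Schwarz inequality and (13) to each dyadic interval in (12), we obtain

$$\mathbb EZ\le1+C\sum_{j\ge1}2^j\min(1,x_j^{3/2})=1+C\frac N{\lambda^2}\sum_{j\ge1}\min(x_j^{-1},x_j^{1/2}).$$

The last sum is bounded by two geometric series. $\square$

### 5.2 Choice of $\lambda_w$ and Minimax Optimality

The two lemmas lead us to balance $N_w/\lambda_w^2$ against $\lambda_w\nu_w$. The resulting error for one word is

$$r(N,v)=\min\big\{N,\ 1+(Nv^2)^{1/3}\big\}.$$

**Proposition 7.** *Suppose that $\nu_w\le v_w$ for given numbers $v_w>0$, and take*

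$$\lambda_w=2+(c_{+w}/v_w)^{1/3}. \tag{14}$$

*Then $\mathbb EH(\hat\theta,\theta)\le C\sum_wr(N_w,v_w)$.*

*Proof.* Fix a word and drop its index. Let $Q$ be its minimum in Lemma 4. Clearly $\mathbb EQ\le2N$. This suffices when $v>N$, because then $r(N,v)=N$.

Let $v\le N$, so that $v\le(Nv^2)^{1/3}$. By Chebyshev's inequality, the event $c_+<N/2$ has probability at most $4/N$. On this event $Q\le3N/2$. On its complement, $\lambda\ge\lambda_0=2+(N/(2v))^{1/3}$. Lemma 5 and Jensen's inequality now give

$$\mathbb EQ\le6+\mathbb EZ(\lambda_0)+v\,\mathbb E\lambda\le7+CN/\lambda_0^2+2v+(Nv^2)^{1/3}\le C\big(1+(Nv^2)^{1/3}\big).\qquad\square$$

For the single-day problem, Zhao et al. (2009) compare weights proportional to $q_w^0$, $q_w^{1/2}$ and $q_w$. For coupling along time, (14) uses the exponent $1/3$. We show next that no estimator improves on it by more than a constant.

Let $q_1\ge q_2\ge\dots>0$ be a distribution on $V$ and let $v>0$. Denote by $\mathcal D(q,v)$ the set of drifts with $q_w/2\le\theta_{tw}\le2q_w$ and $\nu_w\le v$ for all $t$ and $w$.

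**Proposition 8.** *Suppose that one word is observed at each of $T=n$ times. For all $n$, $q$ and $v$,*

$$\frac1C\sum_{w\ge2}r(nq_w,v)\le\inf_{\check\theta}\sup_{\theta\in\mathcal D(q,v)}\mathbb EH(\check\theta,\theta)\le C\sum_{w\ge1}r(nq_w,v).$$

*If $q_1\le1/2$, the two sums differ by a factor of at most 2. The upper bound is attained by $\hat\theta$ with the weights (14) and $v_w=v$, which do not use $q$.*

*Proof.* The function $r(\cdot,v)$ is increasing, concave and zero at 0, and hence subadditive. The upper bound therefore follows from Proposition 7. If $q_1\le1/2$, subadditivity also gives $r(nq_1,v)\le\sum_{w\ge2}r(nq_w,v)$.

For the lower bound, pair each even word $w$ with $w-1$. For this pair put

$$N=nq_w,\qquad m=\max\big\{1,\lfloor\min(N,(Nv^2)^{1/3})\rfloor\big\},\qquad\epsilon^2=\tfrac1{16}\min(1,m/N).$$

Divide time into $m$ consecutive blocks of length at most $2n/m$. On each block choose a sign $\sigma$, and set

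$$\theta_{tw}=q_w+\sigma\epsilon q_w,\qquad\theta_{t,w-1}=q_{w-1}-\sigma\epsilon q_w.$$

An unpaired last word keeps its probability. Both words of the pair have log-variation at most $3(m-1)\epsilon$. This is 0 if $m=1$, and at most $\frac34m^{3/2}N^{-1/2}\le v$ otherwise. So every choice of signs, over all pairs and blocks, gives a drift in $\mathcal D(q,v)$.

Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence, we see that flipping one sign changes the law of the data by a divergence of at most

$$\frac{2n}m\cdot\frac{2(2\epsilon q_w)^2}{3q_w/4}\le\frac43.$$

By Pinsker's inequality, the two laws are within total variation distance $\sqrt{2/3}$. On a block of length $l$, the losses of any estimate of word $w$ under the two signs add up to at least

$$\alpha=\tfrac12lq_w\big(\sqrt{1+\epsilon}-\sqrt{1-\epsilon}\big)^2\ge\tfrac12lq_w\epsilon^2.$$

Averaging over the signs, as in Assouad's lemma (Tsybakov, 2009), gives risk at least $\frac12(1-\sqrt{2/3})\sum\alpha$, where the sum runs over all pairs and blocks. The blocks of one pair contribute at least

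$$N\epsilon^2/2=\min(N,m)/32\ge r(N,v)/96$$

to this sum. By monotonicity, the even words account for at least half of $\sum_{w\ge2}r(nq_w,v)$. $\square$

## 6 Related Work

The penalty and the analysis of a single edge are due to Zhao et al. (2009). Its use along a path is a multinomial version of the fused lasso (Tibshirani et al., 2005). Treating multinomial likelihoods as geometric programs goes back at least to Mazumdar and Jefferson (1983) and Bricker et al. (1997). Silverman (1982) removed the normalization constraint from penalized density estimation, and Bassett and Sharpnack (2019) did so for total variation of a log-density on any network. Those two problems have a single constraint, which rescaling restores. Problem (4) has one at every vertex.

Zhou and Low (2021) give general conditions under which a cost-reducing path from relaxed to feasible points implies both exact relaxation and the absence of spurious local optima. Our step from Proposition 1 to Proposition 2 follows that pattern. Roos et al. (2005) give a sufficient graph condition that rules out local maxima of a different multinomial objective, the conditional likelihood of a Bayesian network classifier. Exact algorithms for non-convex total variation problems are known for scalar labels on trees (Kolmogorov et al., 2016) and for circle-valued labels on paths (Storath et al., 2016). In (4) the labels have unbounded dimension, and even a tree with four vertices can be hard. We know of no earlier classification of the graphs for (4), and no earlier global guarantee for its temporal case.

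Cohesive sets are the non-strict form of the sets of Luccio and Sami (1969), also called extreme sets (Nagamochi and Ibaraki, 2008). Level-set arguments for total variation are standard (Chambolle and Darbon, 2009), as is the uncrossing step in Proposition 6 (Chekuri and Ene, 2011).

Penalizing unnormalized log-weights, as in Eisenstein et al. (2011), is convex on every graph. It defines a different estimator, in which the unchanged words are all rescaled by a common factor. Under (4) they keep exactly the same probability.

On the statistical side, the exponent $2/3$ for a single function of bounded variation is classical (Mammen and van de Geer, 1997). Bassett and Sharpnack (2019) obtain it in Hellinger loss for a single density. Van de Geer (2020) treats two words, with constants that grow exponentially in a bound on the log-odds. Sadhanala et al. (2022) treat exponential families on lattices, with an added penalty to control the null space. These last two papers use Kullback–Leibler loss, which is stronger than ours, and van de Geer's bound also adapts to the number of jumps. Mazzetto and Upfal (2023) find minimax rates for drifting discrete distributions in total variation loss, in terms of the support size, and Mazzetto (2024) gives an adaptive algorithm. Propositions 7 and 8 add matching bounds for each frequency profile, with constants that depend on neither the vocabulary nor its smallest probability. Lemma 5 is a Poisson analogue of the estimates of Lifshits and Setterqvist (2015) for the energy of a Brownian taut string.

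## 7 Discussion

The tractability of the log-ratio penalty depends on whether missing mass can be restored at no cost. This is possible for all data exactly when every cohesive set has a leader. Time satisfies the condition because an interval has only two ends. Small changes to the model can destroy it. Shrinkage to a fixed background is tame, and so is shrinkage to neighboring days, but their combination is NP-hard when the background weight is less than twice the temporal weight.

The negative results concern the worst case. They use contexts without data, and on a fixed graph Proposition 5 needs counts written in binary. They do not show that typical corpora are hard. The risk bound is for Hellinger loss in the offline setting, and it requires upper bounds $v_w$ on the drift. Choosing these bounds from the data, and approximating the maximum on graphs that are not tame, remain open.
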